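# Optimal Generalization Error of Order Domain Ensemble Learning

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

Ensembles in the space domain and in the time domain read their examples in a single order. This paper lets the students read the same examples in $K$ different orders, each student in one pass, and calls this order domain ensemble learning. The teacher and the students are linear perceptrons with $N$ isotropic Gaussian inputs, and the number of examples is proportional to $N$. The orders, learning rates and ensemble weights do not depend on the data.

For any $K$ orders, we obtain the smallest generalization error of all such ensembles, up to $O(K/N)$, from a recursion on a tree. As $N\to\infty$, the best pair of orders is an order and its reverse. For a noisy teacher, the best $K$ orders miss the Bayes error by $\theta^d$, up to constant factors, where $d!\le K<(d+1)!$ and $\theta<1$ is explicit. An ensemble of $K$ students with constant learning rates and independent random orders attains this exponent, but only if negative weights and unstable learning rates are both allowed.

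*Keywords*: ensemble learning, online learning, generalization error, order of examples

## 2 Introduction

A student can use the examples of a teacher in two ways. In batch learning it returns to them as often as it needs, while in online learning it makes one update per example [1]. Online learning is cheaper but less accurate. When the number of examples is comparable to the number of weights, a linear student stays above the Bayes error even with the best schedule of learning rates [2].

It is natural to try to recover this loss by combining students. Hara and Okada analyzed linear students trained side by side, that is, in the space domain [3]. Urbanczik showed that a large space domain ensemble of simple perceptrons cannot beat the best single student [4]. Miyoshi, Uezu and Okada combined copies of one student taken at different times, which they called brothers [5, 6]. They found this time domain ensemble twice as effective as the space domain one, and explained that students in the space domain resemble each other because they share their examples.

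Those students also share the *order* of the examples. This suggests the question of this paper. If the examples are fixed and every student reads them once, how much is gained from $K$ orders, and how should the orders be chosen?

We answer it for linear perceptrons with isotropic Gaussian inputs and data-independent rates and weights. Theorem 1 gives the optimal error for every set of orders. Theorem 2 finds the best pair. Theorem 3 shows that the gap to the Bayes error closes as $K$ grows, but more slowly than any power of $K$. Theorem 4 shows, for a noisy teacher, what $K$ students with constant rates and random orders can achieve.

The closest earlier studies concern either the average over all orders or a single student. Recht and Ré studied products of matrices averaged over all orders [7]. Lok, Sonthalia and Rebrova derived the error of the mean iterate of reshuffled mini-batch learning [8]. De Sa et al. obtained exact constants for several shuffling schemes, including reversal, for one student making many passes [9]. To our knowledge, neither the optimum for a given set of orders nor a lower bound in the number of orders was known.

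Our method has two precedents. Kong and Valiant estimated spectral moments from index sequences that increase in one order [10]. Montanari and Wein related optimal polynomial estimators to recursions on trees [11].

## 3 Model

The teacher is $\boldsymbol B\sim\mathcal N(0,I_N)$. There are $M=tN$ examples

$$
y^i=\boldsymbol B\cdot\boldsymbol x^i+n^i,\qquad \boldsymbol x^i\sim\mathcal N(0,I_N/N),\qquad n^i\sim\mathcal N(0,\sigma^2),
$$

where $\boldsymbol B$, the inputs and the noises are independent. We fix $t>0$ and $\sigma\ge0$. The letter $A$ denotes a positive constant that depends only on $t$ and $\sigma$ and may change from line to line.

A student has an order, which is a permutation of the examples, and real learning rates $\eta_1,\dots,\eta_M$. It starts from $\boldsymbol J=0$ and reads the examples in its order. On reading example $i$ it makes the update

$$
\boldsymbol J\leftarrow\boldsymbol J+\eta_i\,(y^i-\boldsymbol J\cdot\boldsymbol x^i)\,\boldsymbol x^i. \tag{1}
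$$

Fix $K$ orders. An *ensemble* is a finite sum $\boldsymbol F=\sum_jC_j\boldsymbol J_j$ of final students, each of which uses one of these orders. The number of students is unrestricted, and the weights $C_j$ may have either sign. The orders, rates and weights may depend on $N,t,\sigma$ and on each other, but not on the data.

A brother is a student whose rates vanish after some time. Hence space domain ensembles, time domain ensembles and their mixtures all belong to the case $K=1$. The students of [5] also have output noise and random initial weights. These add terms of conditional mean zero, which can only increase the error, so we omit them.

Write $\langle\cdot\rangle$ for a mean. The generalization error is

$$
\epsilon_g=\tfrac12(\rho+\sigma^2),\qquad \rho=\tfrac1N\langle\|\boldsymbol B-\boldsymbol F\|^2\rangle .
$$

We work with $\rho$, and denote by $\rho^*$ its minimum over all ensembles on the given orders.

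The benchmark is the posterior mean of $\boldsymbol B$ given all the examples. As $N\to\infty$, its error tends to the largest solution $\rho_B\in[0,1]$ of

$$
\rho_B=\frac{\sigma^2+\rho_B}{\sigma^2+\rho_B+t}. \tag{2}
$$

This classical fact [12] is used only to interpret $\rho_B$. Put

$$
c=\frac1{\sigma^2+\rho_B+t},\qquad q=tc=1-\rho_B,\qquad \theta=tc^2 . \tag{3}
$$

If $\sigma>0$, then $c=\rho_B/(\sigma^2+\rho_B)$, so $c$, $q$ and $\theta$ lie in $(0,1)$. If $\sigma=0$, then $\rho_B=\max(1-t,0)$ and $\theta=\min(t,1/t)$.

## 4 Theory

### 4.1 Generalization error

A *word* $w=(i_1,\dots,i_k)$ is a sequence of indices from $\{1,\dots,M\}$. Its length is $|w|=k$, and $wi$ is $w$ with $i$ appended. A word *follows* an order if its letters are distinct and are read in the sequence $i_k,\dots,i_1$. It is *admissible* if it follows at least one of the $K$ orders. The empty word $\emptyset$ is admissible.

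Deleting letters preserves admissibility, and each set of letters carries at most $K$ admissible words. The fraction $p_k$ of admissible words among all $M^k$ words of length $k$ therefore satisfies

$$
p_k\le\min(1,K/k!). \tag{4}
$$

Let $P^i=\boldsymbol x^i(\boldsymbol x^i)^{\mathsf T}$. Iterating eq. (1) gives

$$
\boldsymbol J=\sum_w(-1)^{k-1}\eta_{i_1}\cdots\eta_{i_k}\,P^{i_1}\cdots P^{i_{k-1}}\boldsymbol x^{i_k}y^{i_k},
$$

summed over the nonempty words that follow the student's order. This expression is affine in each rate. By inclusion and exclusion, each of its monomials is a signed sum of students with rates in $\{0,1\}$. Thus the ensembles are exactly the linear combinations of the vectors $P^{i_1}\cdots P^{i_{k-1}}\boldsymbol x^{i_k}y^{i_k}$ over nonempty admissible words.

Now put $Z^i=P^i-I_N/N$. Since admissibility survives deletion, replacing $P^i$ by $Z^i$ does not change this span. The ensembles are therefore exactly the vectors

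$$
\boldsymbol F=\sum_{w\ne\emptyset}(-1)^{k-1}\beta_w\,Z^{i_1}\cdots Z^{i_{k-1}}\boldsymbol x^{i_k}y^{i_k}, \tag{5}
$$

where $\beta$ is an arbitrary real array that vanishes on inadmissible words. Set $\beta_\emptyset=1$ and

$$
\alpha_w=\beta_w-\frac1N\sum_{i=1}^M\beta_{wi}.
$$

Write $Z_w=Z^{i_1}\cdots Z^{i_k}$, and let $w^-$ be $w$ without its last letter. Since $\boldsymbol x^iy^i=(Z^i+I_N/N)\boldsymbol B+\boldsymbol x^in^i$,

$$
\boldsymbol B-\boldsymbol F=\sum_w(-1)^{|w|}\alpha_wZ_w\boldsymbol B+\sum_{w\neq\emptyset}(-1)^{|w|}\beta_wZ_{w^-}\boldsymbol x^{i_k}n^{i_k}. \tag{6}
$$

The terms of eq. (6) are nearly orthogonal, however long the words are. Consequently $\rho$ is close to the quadratic form

$$
\mathcal E(\beta)=\alpha_\emptyset^2+\sum_{w\ne\emptyset}N^{-|w|}\left(\alpha_w^2+\sigma^2\beta_w^2\right).
$$

**Lemma.** *Every ensemble satisfies*

$$
\rho\ge(1-4K/N)\,\mathcal E(\beta). \tag{7}
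$$

*If $|\alpha_w|,|\beta_w|\le b^{|w|+1}$ for all $w$, then also*

$$
\rho\le(1+4K/N)\left(\mathcal E(\beta)+A_bK/N\right), \tag{8}
$$

*where $A_b$ depends only on $t,\sigma,b$.*

*Proof.* Two terms of eq. (6) with different sets of letters are orthogonal, as is seen by averaging over an example that occurs in only one of them. Averaging over the noises shows that the two sums are orthogonal to each other. It also shows that two terms of the second sum are orthogonal unless their last letters agree.

With the normalization $1/N$, the remaining inner products are $\Gamma(w,w')$ in the first sum and $(\sigma^2/N)\Gamma(w^-,w'^-)$ in the second, where

$$
\Gamma(w,w')=\tfrac1N\langle\operatorname{tr}Z_wZ_{w'}^{\mathsf T}\rangle .
$$

Let $w,w'$ be arrangements of the same $k$ distinct letters. The entries $Z^i_{aa'}$ with $a\le a'$ are centered and uncorrelated, with variance $(1+\delta_{aa'})/N^2$. Expand $\Gamma$ over a path of coordinates $(a_0,\dots,a_k)$ for $w$ and a path $(a'_0,\dots,a'_k)$ for $w'$ with the same endpoints. A term survives only if every letter receives the same unordered pair of coordinates in both paths. Given the first path, this determines the second step by step, if it exists. The surviving term equals

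$$
N^{-2k-1}\prod_{j=1}^k(1+\delta_{a_{j-1}a_j}).
$$

For $w'=w$ every path contributes, so $\Gamma(w,w)=\nu_k:=N^{-k}(1+1/N)^k$. Divided by $\nu_k$, the contributions form the law of a Markov chain with a uniform start and transition probabilities $(1+\delta_{aa'})/(N+1)$.

For $w'\ne w$, let $j$ be the first position where the words differ. The $j$th letter of $w'$ is $i_l$ for some $l>j$. The two paths agree up to $a_{j-1}$, so the second path can exist only if $a_{j-1}\in\{a_{l-1},a_l\}$. Every transition probability is at most $2/N$, so this event has probability at most $4/N$. Hence

$$
0\le\Gamma(w,w')\le4\nu_k/N .
$$

The Gram matrix of the terms of eq. (6) is thus block diagonal, with blocks of size at most $K$. By Gershgorin's theorem, it lies between $1-4K/N$ and $1+4K/N$ times its diagonal. Since $\nu_k$ and $\nu_{k-1}/N$ are at least $N^{-k}$, we obtain eq. (7).

Both of these numbers are at most $\nu_k$. By eq. (4), the diagonal part exceeds $\mathcal E(\beta)$ by at most

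$$
(1+\sigma^2)b^2K\sum_k\frac{(tb^2)^k}{k!}\left((1+1/N)^k-1\right)\le\frac{A_bK}N .
$$

This gives eq. (8). ∎

### 4.2 Recursion for the optimal error and its solution

The admissible words form a finite tree in which the parent of $wi$ is $w$. Working from the leaves to the root, define

$$
\frac1{V_w}=1+\frac1N\sum_{i:\ wi\text{ admissible}}\frac1{\sigma^2+V_{wi}} . \tag{9}
$$

**Theorem 1.** *For every $N$ and every set of $K$ orders,*

$$
|\rho^*-V_\emptyset|\le AK/N .
$$

*Proof.* We claim that $V_w$ is the minimum of

$$
\alpha_w^2+\sum_{u\ne\emptyset}N^{-|u|}\left(\alpha_{wu}^2+\sigma^2\beta_{wu}^2\right)
$$

subject to $\beta_w=1$. By induction from the leaves and homogeneity, this minimum is

$$
\min_{(b_i)}\ \Big(1-\frac1N\sum_ib_i\Big)^2+\frac1N\sum_i(\sigma^2+V_{wi})\,b_i^2 ,
$$

where $i$ runs over the admissible extensions. It equals $V_w$ and is attained at $b_i=V_w/(\sigma^2+V_{wi})$. Hence $\min\mathcal E=V_\emptyset$, and the minimizer satisfies

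$$
\beta_{wi}=\beta_w\frac{V_w}{\sigma^2+V_{wi}},\qquad\alpha_w=\beta_wV_w .
$$

If $wiu$ is admissible, then so is $wu$. The minimum defining $V_w$ is therefore taken over a larger set than that defining $V_{wi}$, which gives $V_w\le V_{wi}\le1$. Thus the minimizer has $0\le\alpha_w,\beta_w\le1$.

For $K\le N$, the theorem follows from eqs. (7) and (8) with $b=1$. For $K>N$ it is trivial, since $\rho^*$ and $V_\emptyset$ lie in $[0,1]$. ∎

Without noise, eq. (9) is linear in $1/V_w$. Its solution is

$$
V_\emptyset=\Big(\sum_{k\ge0}p_kt^k\Big)^{-1}\qquad(\sigma=0). \tag{10}
$$

The error then depends only on how many arrangements of examples the orders contain. Families of orders containing all arrangements of a given length were studied in combinatorics by Spencer [13].

With noise, we compare $V_\emptyset$ with $\rho_B$. Put $\beta^*_w=c^{|w|}$ on all words, including those with repeated letters. By eq. (3), $\alpha_w^*=\rho_Bc^{|w|}$. Equation (2) then gives

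$$
\alpha^*_w-\alpha^*_{w^-}+\sigma^2\beta^*_w=0\qquad(w\ne\emptyset).
$$

Write $|\delta|^2=\sum_{w\ne\emptyset}N^{-|w|}\delta_w^2$, and note that $|\beta^*|^2=\sum_{k\ge1}\theta^k$ is finite. Collecting the coefficient of each $\delta_w$ shows that the bilinear form of $\mathcal E$, evaluated at $\beta^*$ and any $\delta$ with $|\delta|<\infty$, equals $\rho_B\delta_\emptyset$. Hence, whenever $\beta_\emptyset=1$,

$$
\mathcal E(\beta)=\rho_B+\mathcal E(\beta-\beta^*).
$$

By the Cauchy–Schwarz inequality, $\sum_wN^{-|w|}(N^{-1}\sum_i\delta_{wi})^2\le t|\delta|^2$. Therefore

$$
\sigma^2|\beta-\beta^*|^2\le\mathcal E(\beta)-\rho_B\le\left(\sigma^2+(1+\sqrt t)^2\right)|\beta-\beta^*|^2 . \tag{11}
$$

The distance $|\beta-\beta^*|$ is smallest when $\beta=\beta^*$ on all admissible words. We conclude that

$$
A^{-1}U\le V_\emptyset-\rho_B\le AU,\qquad U=\sum_{k\ge1}\theta^k(1-p_k). \tag{12}
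$$

Equation (12) also holds for $\sigma=0$ and $t<1$. In that case eq. (10) gives $V_\emptyset-\rho_B=V_\emptyset\rho_BU$, with $\rho_B\le V_\emptyset\le1$.

## 5 Results and Discussion

We begin with one order. Put $G_w=1/V_w$ and $\phi(g)=g/(1+\sigma^2g)$, so that eq. (9) reads

$$
G_w=1+\frac1N\sum_i\phi(G_{wi}).
$$

Define $g_0=1$ and $g_{m+1}=g_m+\phi(g_m)/N$. By induction, $G_w=g_m$ if $m$ examples are read before the last letter of $w$, and $G_\emptyset=g_M$. This is Euler's scheme for $g'=\phi(g)$. Hence $\rho^*\to1/g(t)$ as $N\to\infty$, where

$$
\sigma^2(g(s)-1)+\ln g(s)=s. \tag{13}
$$

Equation (13) is the known curve of a single student with the optimal schedule [2]. In agreement with [4], neither the space domain nor the time domain improves on it. This does not contradict the factor of two in [5], which compares the domains at a fixed learning rate after infinitely many examples.

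A second order does improve on it.

**Theorem 2.** *Among all pairs of orders, $V_\emptyset$ is minimized by an order and its reverse. For this pair, as $N\to\infty$,*

$$
\frac1{\rho^*}\to1+\int_0^t\phi\big(g(s)+g(t-s)-1\big)\,ds. \tag{14}
$$

*Proof.* Let $r(i)$ and $r'(i)$ count the examples read before $i$ in the two orders, and let $w$ end in $i$. If $w$ follows only the first order, then $G_w=g_{r(i)}$, and similarly for the second. If $w$ follows both, we claim that

$$
G_w\le g_{r(i)}+g_{r'(i)}-1 .
$$

The function $\phi$ is increasing and concave with $\phi(0)=0$, so it is subadditive. By induction from the leaves, a child $wj$ that follows both orders satisfies $\phi(G_{wj})\le\phi(g_{r(j)})+\phi(g_{r'(j)})$. Summing over all children gives $G_w\le1+(g_{r(i)}-1)+(g_{r'(i)}-1)$, as claimed.

Words of one letter follow both orders, so

$$
G_\emptyset\le1+\frac1N\sum_i\phi\big(g_{r(i)}+g_{r'(i)}-1\big).
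$$

Suppose that $r(i)<r(j)$ and $r'(i)<r'(j)$. By concavity, exchanging $r'(i)$ and $r'(j)$ does not decrease the sum. The sum is therefore largest for $r'=M-1-r$. For this pair no longer word follows both orders, so equality holds. The Riemann sum converges to eq. (14), and Theorem 1 applies. ∎

The integrand in eq. (14) exceeds $\phi(g(s))$ for $s<t$, so the improvement is strict. Without noise, the error falls from $e^{-t}$ to $1/(2e^t-1-t)$. For $t=2$ and $\sigma^2=0.2$, eqs. (13), (14) and (2) give $0.248$ for one order, $0.194$ for two orders, and $\rho_B=0.148$.

Next we consider many orders. Let $\rho_K$ be the minimum of $\rho^*$ over all choices of $K$ orders. Define $d=d(K)\ge1$ by

$$
d!\le K<(d+1)!,\qquad\text{so that}\quad d\sim\frac{\ln K}{\ln\ln K}.
$$

**Theorem 3.** *Suppose that $\sigma>0$, or that $\sigma=0$ and $t\ne1$. For every $K$ and all $N$ sufficiently large in terms of $K,t,\sigma$,*

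$$
A^{-1}\theta^{d}\le\rho_K-\rho_B\le A\,\theta^{d}. \tag{15}
$$

*If $\sigma=0$ and $t=1$, then instead $|1/\rho_K-d|\le A$.*

*Proof.* By Theorem 1, it suffices to bound $V_\emptyset$. For arbitrary orders we use eq. (4). To show that good orders exist, we draw them independently and uniformly. A word of $k$ distinct letters follows each random order with probability $1/k!$. Since $K/k!\ge(d-k)!$ for $k\le d$,

$$
\lim_{N\to\infty}\langle1-p_k\rangle=(1-1/k!)^K\le e^{-(d-k)!}\qquad(k\le d). \tag{16}
$$

First suppose that eq. (12) applies. Any $K$ orders have $p_{d+2}\le1/2$, so $U\ge\theta^{d+2}/2$. For random orders,

$$
\lim_{N\to\infty}\langle U\rangle\le\theta^d\sum_{j\ge0}\theta^{-j}e^{-j!}+\frac{\theta^{d+1}}{1-\theta}\le A\theta^d .
$$

This proves eq. (15) in that case.

It remains to treat $\sigma=0$ and $t\ge1$, where $\rho_B=0$ and $\theta=1/t$. Equations (4) and (10), with $K/(d+1+j)!\le1/j!$, give for any orders

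$$
1/V_\emptyset\le\sum_{k\le d}t^k+t^{d+1}e^t .
$$

For random orders, eq. (16) gives

$$
\liminf_{N\to\infty}\langle1/V_\emptyset\rangle\ge\sum_{k\le d}t^k\left(1-e^{-(d-k)!}\right).
$$

Both bounds are of order $t^d$ when $t>1$, and both are $d+O(1)$ when $t=1$. ∎

The number $\theta$ is the slope of the right side of eq. (2) at its fixed point. Iterating that map describes approximate message passing, a batch algorithm [14]. In this sense, $d!$ orders read by students who never communicate are worth $d$ batch iterations. The proof also shows that, for $\sigma>0$, no design of the orders beats random orders by more than a constant factor in the gap.

So far, any number of students could share an order. We now ask what exactly $K$ students can do. Let $\sigma>0$. Student $j$ has its own independent uniform order, a constant rate $\eta_j\ge0$ and a weight $C_j$. The rates and weights do not depend on $N$ or on the drawn orders, and $\rho$ is also averaged over the orders. Let $\Delta_K$ be the infimum of $\limsup_{N\to\infty}(\rho-\rho_B)$ over the allowed rates and weights.

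The analysis in [5] assumes positive weights and finds that a student diverges as $t\to\infty$ if $\eta>2$. Both restrictions turn out to matter.

**Theorem 4.** *For $\sigma>0$ and $K\to\infty$, the gap $\Delta_K$ of these ensembles behaves as follows.*

| | all $\eta_j<2$ | rates unrestricted |
|---|---|---|
| all $C_j\ge0$ | $\Delta_K\ge A^{-1}$ | $\Delta_K=e^{-\Theta(\sqrt{\ln K})}$ |
| weights unrestricted | $\Delta_K=\theta^{(1/2+o(1))\,d(K)}$ | $\Delta_K=\theta^{(1+o(1))\,d(K)}$ |

*Proof.* We first reduce the problem to a formula in the rates and weights.

Since $I_N-\eta P^i=(1-\eta/N)I_N-\eta Z^i$, a student with constant rate $\eta$ has coefficients

$$
\beta_w=\eta^k(1-\eta/N)^{h(w)}
$$

on the words of length $k\ge1$ that follow its order, and zero on the others. Here $h(w)$ counts the examples outside $w$ that are read after $i_k$.

A given word of distinct letters follows the order with probability $1/k!$. On this event, $h(w)/M$ converges in law to the maximum of $k$ uniform variables. Hence

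$$
\langle\beta_w\rangle\to\eta^k\int_0^1\frac{e^{-\eta ts}s^{k-1}}{(k-1)!}\,ds=t^{-k}T_k(\eta),\qquad T_k(\eta)=\sum_{r\ge k}e^{-\eta t}\frac{(\eta t)^r}{r!}.
$$

Note that $T_k(\eta)\le(\eta t)^k/k!$.

In the same way, $\langle\beta_w^2\rangle$ has a limit between $e^{-2\eta t}\eta^{2k}/k!$ and $\eta^{2k}/k!$. Because $\beta_w$ vanishes outside an event of probability $1/k!$, its variance is at least $(1-1/k!)\langle\beta_w^2\rangle$. Thus $D(\eta)=\sum_{k\ge1}t^k\lim\operatorname{Var}\beta_w$ satisfies

$$
\tfrac12e^{-2\eta t}\left(e^{t\eta^2}-1-t\eta^2\right)\le D(\eta)\le e^{t\eta^2}. \tag{17}
$$

For the ensemble, put $\bar T_k=\sum_jC_jT_k(\eta_j)$. The orders are independent, and the factorial bounds above justify dominated convergence. Therefore

$$
\langle|\beta-\beta^*|^2\rangle\to X:=\sum_{k\ge1}t^{-k}(\bar T_k-q^k)^2+\sum_jC_j^2D(\eta_j). \tag{18}
$$

By the Lemma and eq. (11), the limiting gap lies between $X/A$ and $AX$. It remains to estimate the infimum of $X$. For the lower bounds we may assume $X\le1$. We use the following consequence of eq. (18):

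$$
|\bar T_k|\le q^k/2\quad\Longrightarrow\quad X\ge\theta^k/4. \tag{19}
$$

*Unrestricted weights, lower bounds.* For unrestricted rates, the bound is Theorem 3.

If all $\eta_j<2$, eq. (17) gives $D(\eta_j)\ge\eta_j^4/A$, so $\sum_jC_j^2\eta_j^4\le A$. For $k\ge2$, the Cauchy–Schwarz inequality gives

$$
|\bar T_k|\le\frac{A^k}{k!}\sum_j|C_j|\eta_j^2\le\frac{A^k\sqrt K}{k!}.
$$

This is at most $q^k/2$ for some $k=(1/2+o(1))\,d(K)$, and eq. (19) applies.

*Unrestricted weights, upper bounds.* Let $n$ be a large integer. Take $L=\sqrt n$ for unrestricted rates, and $L=1$ for stable rates. Put $\eta_j=jL/(2n)$ for $0\le j\le2n$, and let $\ell_j(\eta)=\sum_l\ell_{jl}\eta^l$ be the Lagrange polynomials of these nodes. On the complex circle $|\eta|=L$,

$$
|\ell_j(\eta)|\le\frac{(4n)^{2n}}{j!\,(2n-j)!}\le(4e)^{2n}.
$$

Cauchy's estimate gives $|\ell_{jl}|\le(4e)^{2n}L^{-l}$.

Set $\pi_l=q^l-q^{l+1}$ for $1\le l<n$, $\pi_n=q^n$, and $\pi_l=0$ for $l>n$. For $1\le j\le2n$, give the rate $\eta_j$ the total weight

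$$
W_j=e^{t\eta_j}\sum_{l=1}^n\ell_{jl}\,l!\,t^{-l}\pi_l,\qquad\text{so that}\quad|W_j|\le A^n(n/L)^n .
$$

Then $\bar T_k=\sum_{r\ge k}m_r$, where $m_r=\sum_jW_je^{-t\eta_j}(t\eta_j)^r/r!$.

Interpolation is exact for polynomials of degree at most $2n$, so $m_r=\pi_r$ for $1\le r\le2n$. For $r>2n$, the bound $r!\ge(n/e)^r$ gives

$$
|m_r|\le A^r(L/n)^{r-n}\le(An^{-1/4})^r .
$$

Thus $\bar T_k$ equals $q^k$ for $k\le n$ and zero for $k>n$, up to an error of at most $2(An^{-1/4})^{\max(k,2n+1)}$. For large $n$, the first sum in eq. (18) is therefore at most $A\theta^n$.

Now share each $W_j$ equally among $R$ students. Since $L^2\le n$, eq. (17) bounds the second sum by $A^n(n/L)^{2n}/R$. This is at most $\theta^n$ for $R=\lceil A^n(n/L)^{2n}\theta^{-n}\rceil$.

Choose the largest $n$ with $2nR\le K$, and give the unused students weight zero. Then $\ln K\sim n\ln n$ if $L=\sqrt n$, and $\ln K\sim2n\ln n$ if $L=1$. These give $n\sim d(K)$ and $n\sim d(K)/2$, respectively.

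*Nonnegative weights, lower bounds.* The quantity $T_k(\eta)$ is the probability that a Poisson process of rate $t$ has at least $k$ arrivals by time $\eta$. Restarting the process at its first arrival gives

$$
T_k(\eta)\le T_1(\eta)\frac{(Lt)^{k-1}}{(k-1)!}\qquad(\eta\le L).
$$

Also, $X\le1$ implies $\bar T_1\le A$. Since the weights are nonnegative,

$$
0\le\bar T_k\le A\frac{(Lt)^{k-1}}{(k-1)!}+\sum_{j:\,\eta_j>L}C_j . \tag{20}
$$

If all $\eta_j<2$, take $L=2$. The last sum is empty, so eq. (19) applies with a $k$ that does not depend on $K$.

For unrestricted rates, take $L=2\sqrt{(\ln K)/t}$. For large $K$ and $\eta>L$, eq. (17) gives $D(\eta)\ge e^{t\eta^2/2}\ge K^2$. By the Cauchy–Schwarz inequality, the last sum in eq. (20) is at most $K^{-1/2}$. Take $k=\lceil A_1L\rceil$ with a sufficiently large constant $A_1$. For large $K$, both terms in eq. (20) are at most $q^k/4$. Equation (19) gives $X\ge e^{-A\sqrt{\ln K}}$.

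*Nonnegative weights, upper bound.* We use exponential averaging, which is known to produce ridge regularization when applied to the training time of gradient descent [15, 16]. The Poisson interpretation gives, for every $\kappa>0$,

$$
\int_0^\infty T_k(\eta)\,\kappa e^{-\kappa\eta}\,d\eta=\Big(\frac t{t+\kappa}\Big)^k .
$$

For $\kappa=\sigma^2+\rho_B$, the right side is $q^k$. Draw the rates independently from this exponential law. Put $C_j=1/K$ if $\eta_j\le L$, and $C_j=0$ otherwise.

Since $\theta=t/(t+\kappa)^2<1$, we can fix $\kappa'\in(0,\kappa)$ with $t/(t+\kappa')^2<1$. The mean of $\bar T_k$ differs from $q^k$ by at most

$$
\frac\kappa{\kappa'}\,e^{-(\kappa-\kappa')L}\Big(\frac t{t+\kappa'}\Big)^k,
$$

and its variance is at most $T_k(L)^2/K$. The mean of $X$ over the rates is therefore at most

$$
Ae^{-2(\kappa-\kappa')L}+2e^{tL^2}/K .
$$

With $L=\sqrt{(\ln K)/(2t)}$, some choice of the rates has $X\le Ae^{-\sqrt{\ln K}/A}$. ∎

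Theorem 4 shows that unstable students are useful members of an ensemble. With nonnegative weights, the Bayes error cannot be approached without them. With signed weights, they double the exponent and bring it to the limit that Theorem 3 sets for all ensembles on $K$ orders. The reason is that a word of length $k$ follows a given order with probability only $1/k!$. This loss must be made up by large weights or by the factor $\eta^k$.

## 6 Conclusion

We determined the optimal generalization error of ensembles of one-pass linear students that read the same examples in $K$ orders. With one order, the space and time domains are both limited to the optimal online curve. The best second order is the reverse of the first. For a noisy teacher, the best $K$ orders leave a gap of order $\theta^d$ to the Bayes error, where $d!\le K<(d+1)!$. An ensemble of $K$ students with constant rates attains this exponent when signed weights and unstable rates are allowed.

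These results assume isotropic Gaussian inputs and data-independent orders, rates and weights. They do not cover nonlinear students or rules that adapt to the observed examples.
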